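\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prf}{\noindent\emph{Proof.} }

\begin{document}

\begin{frontmatter}

\title{Sharp large deviations for multivariate sample quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability that Tukey's sample quantile region of level $p<1/2$ contains a fixed point $x\in\RR^d$ lying outside the population region. Write it as $\exp\{-n\Lambda-r_n\}$, where $\Lambda$ is the Sanov rate. For $d=1$ the Bahadur-Rao theorem gives $r_n=\frac12\ln n+O(1)$. We prove that this form fails for every $d\geq2$: if the direction of an observation seen from $x$ has a positive Lipschitz density, then $cn^{1/3}\leq r_n\leq Cn^{(d-1)/(2d-1)}$. The upper order is attained by some population in each dimension. In the plane, under smoothness and nondegeneracy conditions that cover all normal populations, we find an explicit asymptotic equivalent of the probability. It involves the first zero of the Airy function and a factor $n^{-1/6}$. For normal populations with $d=3,4$ we show that $r_n\asymp n^{(d-1)/(2d-1)}$ when the squared Mahalanobis distance of $x$ is at most $3d$. For $d\geq5$ and $p$ close to the depth of $x$, the order is $n^{(d-2)/(2d-3)}$ instead.
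\end{abstract}

\begin{keyword}
multivariate quantiles, halfspace depth, sharp large deviations, Airy function
\vspace{0.3cm}
\MSC primary 60F10; secondary 62G30; 60D05
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

We begin with the definition of quantiles in $\RR^d$ due to Tukey \cite{T75}. Let $X_1,\dots,X_n$ be independent observations from a population $X$ having a density. The population depth and the sample depth of a point $x$ are
$$
D(x)=\inf_{|u|=1}\PP\big(\ip{u}{X-x}\geq0\big),\qquad
D_n(x)=\min_{|u|=1}\frac1n\sum_{i=1}^n\mathbf 1\big(\ip{u}{X_i-x}\geq0\big).
$$
For $0<p<1/2$, the convex sets $\{D\geq p\}$ and $\{D_n\geq p\}$ are the $p$-th quantile regions of the population and of the sample. When $d=1$, their left endpoints are the usual quantile $x_p$ and the sample quantile $x_{n,p}$.

On the line, the large deviations of these regions are well understood. Let $F$ be the distribution function of $X$, and let $0<F(x)<p$. Fan \cite{F23} reduced the event $\{x_{n,p}\leq x\}$ to a binomial tail and applied the theorem of Bahadur and Rao \cite{BR60}. In its lattice form, that theorem gives
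\begin{equation}\label{line}
\PP(x_{n,p}\leq x)=\frac{e^{\tau\varrho_n}}{e^\tau-1}\,
\frac{e^{-n\Lambda}}{\sqrt{2\pi np(1-p)}}\,\big[1+o(1)\big],
\end{equation}
where $\varrho_n=np+1-\lceil np\rceil$,
$$
\tau=\ln\frac{p(1-F(x))}{(1-p)F(x)}\quad\text{and}\quad
\Lambda=p\ln\frac p{F(x)}+(1-p)\ln\frac{1-p}{1-F(x)}.
$$
(The first factor of (\ref{line}) is given in \cite{F23} as $1/\tau$, its value for nonlattice summands.)

For $d\geq2$, consistency and weak convergence were studied by Donoho and Gasko \cite{DG92}, Nolan \cite{N92} and Mass\'e \cite{M04}. Exponential inequalities were obtained by Burr and Fabrizio \cite{BF17} and Brunel \cite{B19}, and strong limit theorems by Ilienko, Molchanov and Turin \cite{IMT23}. The exponential rate of $\PP(D_n(x)\geq p)$ can be derived from Sanov's theorem, see \cite{GOR79,C84}. To our knowledge, no counterpart of (\ref{line}) was available. The difficulty is that the event imposes a continuum of binomial constraints at once. With finitely many constraints, the correction to the exponential rate would be a power of $n$, see Ney \cite{N83}.

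We show that, for a point outside the population region and a positive Lipschitz angular density, the correction is always a stretched exponential. In the plane, under a further regularity condition, we obtain the full analogue of (\ref{line}) with all its constants. In higher dimensions we give the best possible general upper bound on the order of the correction. We also determine its exact order for axially symmetric populations, in the ranges specified below. The formula for the exponent changes between dimensions four and five.

The closest earlier results concern paths that avoid a curved obstacle. The role of the Airy function for Brownian motion is known from Groeneboom \cite{G89}, Hsu \cite{H89} and Ferrari and Spohn \cite{FS05}. For a random walk above a strictly concave floor, Ott and Velenik \cite{OV25} proved that the correction to the large deviation rate is $e^{-\Theta(n^{1/3})}$. Our planar theorem requires an estimate of this kind with relative error $o(1)$. For $d\geq3$ there is no underlying random walk, and we use different arguments.

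Section \ref{sec2} contains the statements, and Section \ref{sec3} the proofs.

\section{Main results}\label{sec2}

Fix $d\geq2$ and $x\in\RR^d$. Let $\Sp$ be the unit sphere and $H_u=\{v\in\Sp:\ip uv\geq0\}$. The depth of $x$ depends only on the directions $V_i=(X_i-x)/|X_i-x|$. Denote their law by $P$. We assume throughout that
\begin{enumerate}
\item[(A)] $P$ has a positive Lipschitz density $g$ on $\Sp$.
\end{enumerate}
If $X$ has density $f$, then $g(v)=\int_0^\infty r^{d-1}f(x+rv)\,dr$. For $0<p<1/2$, define $\Lambda$ and $r_n$ by
$$
\Lambda=\inf\big\{\mathrm{KL}(Q\,|\,P):\ Q(H_u)\geq p\ \text{ for all }u\in\Sp\big\},
$$
where $\mathrm{KL}$ is the relative entropy, and
$$
\PP\big(D_n(x)\geq p\big)=\exp\{-n\Lambda-r_n\}.
$$
The letters $c,C$ denote positive constants which may depend on $d$, $g$ and $p$, but not on $n$. The relation $a_n\asymp b_n$ means that $cb_n\leq a_n\leq Cb_n$ for all large $n$.

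Consider first the plane. Identify $\Sp$ with $\RR/2\pi\mathbf Z$, index the half circles as $H_\theta=[\theta,\theta+\pi]$, and put
$$
\ell(\theta)=\ln\frac{g(\theta+\pi)}{g(\theta)},\qquad \beta(\theta)=\frac12\ell'(\theta).
$$
We use one of the following conditions, of which the first implies the second.
\begin{enumerate}
\item[(B1)] $g\in C^2$, and $\ell'>0$ on an open interval of length $\pi$.
\item[(B2)] $g\in C^2$, the function $\theta\mapsto P(H_\theta)$ has a unique minimum point $\theta_0$, and $\ell'(\theta_0)>0$.
\end{enumerate}
The last inequality says that the minimum is nondegenerate. Let $[a,b]\ni\theta_0$ be the interval on which $\ell$ increases from $-\tau$ to $\tau$. Here $0<\tau<\max\ell$ under (B1), and $\tau>0$ is small under (B2). Define a probability density by
\begin{equation}\label{qplane}
q(\theta)=\frac1{Z_0}\times
\begin{cases}
\sqrt{g(\theta)g(\theta+\pi)},&\theta\in[a,b]\cup[a+\pi,b+\pi],\\
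e^{\tau/2}g(\theta),&\theta\in(b,a+\pi),\\
e^{-\tau/2}g(\theta),&\theta\in(b+\pi,a+2\pi),
\end{cases}
\end{equation}
where $Z_0$ is the normalizing constant. Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\Ai$.

\begin{theorem}\label{th1}
Let $d=2$ and assume (B2). There is $p_0\in(D(x),1/2]$, with $p_0=1/2$ under (B1), such that the following holds for $D(x)<p<p_0$. Exactly one $\tau$ as above satisfies $\int_a^{a+\pi}q=p$. For this $\tau$, we have $\Lambda=(p-\frac12)\tau-\ln Z_0$ and, as $n\to\infty$,
$$
\PP\big(D_n(x)\geq p\big)=
\bigg(\frac{q(a)q(b)}{\beta(a)\beta(b)}\bigg)^{1/6}
\frac{\exp\{-n\Lambda-\alpha\kappa n^{1/3}+\tau\varrho_n\}}
{\Ai'(-\alpha)^2\,\sigma\sqrt{2\pi}\;n^{1/6}}\,\big[1+o(1)\big],
$$
where
$$
\kappa=\int_a^b q(\theta)^{1/3}\beta(\theta)^{2/3}d\theta
\quad\text{and}\quad
\sigma^2=p(1-p)-\frac12\int_a^bq(\theta)\,d\theta .
$$
\end{theorem}

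The next theorem needs only condition (A). It shows that an expansion of the form (\ref{line}) is impossible at every level between $D(x)$ and $1/2$.

\begin{theorem}\label{th2}
Let $d\geq2$ and $D(x)<p<1/2$. Then, for all large $n$,
$$
c\,n^{1/3}\leq r_n\leq C\,n^{(d-1)/(2d-1)}.
$$
For every $d\geq2$ and $p\in(0,1/2)$, there is a positive $C^\infty$ density $g$ for which $D(x)<p$ and $r_n\asymp n^{(d-1)/(2d-1)}$.
\end{theorem}

Under axial symmetry we can identify the order of $r_n$. This symmetry holds for every elliptical population after an affine transformation, which does not change the depth.

\begin{theorem}\label{th3}
Assume that $g(v)=\gamma(\ip ve)$, where $e\in\Sp$, $\gamma\in C^2[-1,1]$ and $\gamma'<0$. Put
$$
L(t)=\frac12\ln\frac{\gamma(-t/\sqrt{1+t^2})}{\gamma(t/\sqrt{1+t^2})}.
$$
\begin{enumerate}
\item[(i)] If $d\in\{3,4\}$ and $L''<0$ on $(0,\infty)$, then $r_n\asymp n^{(d-1)/(2d-1)}$ for every $p\in(D(x),1/2)$.
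\item[(ii)] If $d\geq5$, there is $p_0>D(x)$ such that $r_n\asymp n^{(d-2)/(2d-3)}$ for every $p\in(D(x),p_0)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $X$ be a nondegenerate normal vector, let $\Delta>0$ be the Mahalanobis distance from $x$ to its mean, and let $D(x)<p<1/2$. If $d=2$, the expansion of Theorem \ref{th1} holds, with its constants computed after standardizing $X$. Moreover,
$$
r_n\asymp
\begin{cases}
n^{2/5},&d=3\text{ and }\Delta^2\leq9,\\
n^{3/7},&d=4\text{ and }\Delta^2\leq12,\\
n^{(d-2)/(2d-3)},&d\geq5\text{ and }p-D(x)\text{ small enough}.
\end{cases}
$$
\end{corollary}

\begin{remark}
We add three comments.
\begin{enumerate}
\item The exponents come from the Lagrange multiplier of the problem defining $\Lambda$, which is a measure on the set of directions. In Theorems \ref{th1} and \ref{th3} the order of $r_n$ is $n^{k/(2k+1)}$, where $k$ is the dimension of its support. The support is a full cap for $d\leq4$, and only the boundary of a cap for $d\geq5$.

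\item The other tail behaves as on the line. If $0<p<D(x)$, then
$$
\ln\PP\big(D_n(x)<p\big)=-n\Big(p\ln\frac p{D(x)}+(1-p)\ln\frac{1-p}{1-D(x)}\Big)+O(\ln n).
$$
The lower bound uses one halfspace of probability $D(x)$. The upper bound is a union bound over the halfspaces whose boundary passes through $x$ and $d-1$ observations.

\item For $d\geq3$ we do not obtain the constant in $r_n$. For normal populations outside the ranges of Corollary \ref{cor}, we claim only the bounds of Theorem \ref{th2}.
\end{enumerate}
\end{remark}

\section{Proofs of Theorems}\label{sec3}

All proofs start from one change of measure. Put $N(u)=\sum_{i=1}^n\mathbf 1(V_i\in H_u)$. Given a finite measure $\lambda$ on $\Sp$, let
$$
\tau=\lambda(\Sp),\qquad \varphi(v)=\int\mathbf 1(v\in H_u)\,\lambda(du),\qquad q=ge^\varphi/Z,
$$
where $Z$ makes $q$ the density of a law $Q$. Note that $c\leq q\leq C$. We call $\lambda$ a \emph{multiplier} for the level $p$ if $Q(H_u)\geq p$ for all $u$, with equality on the support of $\lambda$. We write $\PP_Q$ and $\EE_Q$ when the $V_i$ are sampled from $Q$.

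\begin{lemma}\label{tilt}
A multiplier exists for each $p\in(0,1/2)$. For any multiplier, $Q$ is the unique minimizer in the definition of $\Lambda$, we have $\Lambda=p\tau-\ln Z$, and for every event $E$,
\begin{equation}\label{com}
\PP(E)=e^{-n\Lambda}\,\EE_Q\Big[\exp\Big\{-\int(N(u)-np)\,\lambda(du)\Big\};\,E\Big].
\end{equation}
In particular, $D(x)<p$ if and only if $Q\neq P$.
\end{lemma}

\prf
Consider $J(\lambda)=p\tau-\ln Z$. Jensen's inequality for the uniform law gives $Z\geq ce^{\tau/2}$, so $J\to-\infty$ as $\tau\to\infty$. If $\lambda_j\to\lambda$ weakly, then $\varphi_j(v)\to\varphi(v)$ whenever $\lambda(\partial H_v)=0$, which holds for almost every $v$. Thus $J$ is weakly continuous and attains its maximum. Differentiating at a maximum point in the directions $\delta_u$ and $\pm\lambda$ gives $Q(H_u)\geq p$ and $\int(Q(H_u)-p)\lambda(du)=0$. Since $Q(H_u)$ is continuous in $u$, this $\lambda$ is a multiplier.

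For any multiplier and any admissible $Q'$,
$$
\mathrm{KL}(Q'|P)=\mathrm{KL}(Q'|Q)+\int Q'(H_u)\,\lambda(du)-\ln Z\geq p\tau-\ln Z,
$$
with equality exactly when $Q'=Q$. Finally, (\ref{com}) follows from $\sum_i\varphi(V_i)=\int N\,d\lambda$. \hfill\qed

\subsection{Proof of Theorem \ref{th1}}

We first find the multiplier. Take $\lambda(d\theta)=\beta(\theta)d\theta$ on $[a,b]$, which has mass $\tau$. For $\theta\in[a,b]$ we have $\varphi(\theta)=(\tau+\ell(\theta))/2$ and $\varphi(\theta+\pi)=(\tau-\ell(\theta))/2$. On the two remaining arcs, $\varphi$ equals $\tau$ and $0$. Hence $q$ is given by (\ref{qplane}), and $Z=e^{\tau/2}Z_0$. This clipping of a likelihood ratio resembles Huber's least favourable pairs \cite{H65}.

The derivative of $Q(H_\theta)$ is $q(\theta+\pi)-q(\theta)$. The ratio $q(\theta+\pi)/q(\theta)$ equals $e^{\ell(\theta)+\tau}$ on $(b-\pi,a)$, equals $1$ on $[a,b]$, and equals $e^{\ell(\theta)-\tau}$ on $(b,a+\pi)$. Under (B1), it follows that $Q(H_\theta)$ attains its minimum $p(\tau)$ exactly on $[a,b]$. Under (B2), the same sign argument applies in a fixed neighbourhood of $\theta_0$. Outside it we use $Q(H_\theta)=P(H_\theta)+O(\tau)$, and reach the same conclusion for small $\tau$.

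Thus $\lambda$ is a multiplier for $p(\tau)$, and $p(\tau)>D(x)$ by Lemma \ref{tilt}. The function $p(\tau)$ is continuous and tends to $D(x)$ as $\tau\to0$. Under (B1) it tends to $1/2$ as $\tau\to\max\ell$. It is injective because the minimizer $Q$ is unique. This proves the assertions on $\tau$ and $\Lambda$. We also obtain
\begin{equation}\label{parab}
Q(H_{b+s})-p\sim q(b)\beta(b)s^2,\qquad Q(H_{a-s})-p\sim q(a)\beta(a)s^2
\end{equation}
as $s\downarrow0$. Both differences are at least $cs^2$ for $0\leq s\leq a+\pi-b$.

Two lemmas are needed. For a large real number $\nu$, let $(Y(\theta))_{a\leq\theta\leq b}$ be the walk on $\mathbf Z$ which jumps by $+1$ and by $-1$, each at rate $\nu q(\theta)$. Put
$$
\varepsilon_\theta=\Big(\frac{\beta(\theta)}{\nu q(\theta)}\Big)^{1/3},\qquad
e_\theta(y)=\varepsilon_\theta^{1/2}\,\frac{\Ai(\varepsilon_\theta y-\alpha)}{\Ai'(-\alpha)},\quad y=1,2,\ldots
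$$
The first lemma is an adiabatic estimate. A related argument for a differential operator appears in Maillard and Zeitouni \cite{MZ16}.

\begin{lemma}\label{adiab}
Uniformly over functions $F,G:\{1,2,\ldots\}\to[0,1]$ vanishing beyond $2\nu^{3/4}$,
\begin{multline*}
\sum_{y\geq1}F(y)\,\EE\Big[e^{-\int_a^b\beta Y}G(Y(b));\ \min Y\geq1\ \Big|\ Y(a)=y\Big]\\
=e^{-\alpha\kappa\nu^{1/3}}\Big(\ip F{e_a}\ip G{e_b}+o(\nu^{1/3})\Big),
\end{multline*}
where the inner products are those of $\ell^2$.
\end{lemma}

\prf
Write $\varepsilon=\varepsilon_\theta$ and consider the self-adjoint operator
$$
A_\theta v(y)=2v(y)-v(y+1)-v(y-1)+\varepsilon^3yv(y),\qquad y\geq1,\quad v(0)=0 .
$$
Its spectrum is discrete, say $\mu_1\leq\mu_2\leq\cdots$. Since $\Ai''(z)=z\Ai(z)$ and $\int_{-\alpha}^\infty\Ai^2=\Ai'(-\alpha)^2$, Taylor's formula gives
$$
\|(A_\theta-\alpha\varepsilon^2)e_\theta\|=O(\varepsilon^4),\qquad \|e_\theta\|\to1 .
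$$
Let $\nabla v(y)=v(y+1)-v(y)$. The piecewise linear interpolant $\tilde v$ of $v$ satisfies
$$
\int\tilde v'^2=\sum(\nabla v)^2,\quad \int y\tilde v^2\leq\sum yv^2,\quad
\int\tilde v^2=\sum v^2-\frac16\sum(\nabla v)^2 .
$$
By the min-max principle, $\mu_2\geq\alpha_2\varepsilon^2(1-\mu_2/6)$, where $-\alpha_2<-\alpha$ is the second zero of $\Ai$. Consequently
$$
\mu_1=\alpha\varepsilon^2+O(\varepsilon^4),\qquad \mu_2-\mu_1\geq c\varepsilon^2,\qquad
\big\|h_\theta-e_\theta/\|e_\theta\|\big\|=O(\varepsilon^2),
$$
where $h_\theta$ is the positive unit eigenvector for $\mu_1$. Taking the inner product of its equation with $yh_\theta$ gives
$$
\sum_{y\geq0}\big(y+\tfrac12\big)(\nabla h_\theta(y))^2+\varepsilon^3\|yh_\theta\|^2=\mu_1\ip{h_\theta}{yh_\theta},
$$
so $\varepsilon^3\|yh_\theta\|\leq\mu_1$. As $\beta/q$ is positive and $C^1$ on $[a,b]$, differentiation of the eigenvalue equation yields
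$$
\|\partial_\theta h_\theta\|\leq C\varepsilon^3\|yh_\theta\|/(\mu_2-\mu_1)\leq C .
$$

Let $v$ solve $\partial_\theta v=-\nu q(A_\theta-\mu_1)v$ with $v(a)=F$. By the Feynman-Kac formula, the sum in the lemma equals $\exp\{-\int_a^b\nu q\mu_1\}\ip{v(b)}G$, and
$\int_a^b\nu q\mu_1=\alpha\kappa\nu^{1/3}+O(\nu^{-1/3})$.
Write $v=sh_\theta+v^\perp$ with $v^\perp\perp h_\theta$. Then
$$
|s'|\leq C\|v^\perp\|,\qquad \partial_\theta\|v^\perp\|\leq-c\nu^{1/3}\|v^\perp\|+C|s| .
$$
With $s^*=\sup|s|$, integration gives
\begin{align*}
\|v^\perp(\theta)\|&\leq e^{-c\nu^{1/3}(\theta-a)}\|F\|+C\nu^{-1/3}s^*,\\
|s(\theta)-s(a)|&\leq C\nu^{-1/3}(\|F\|+s^*).
\end{align*}
Now $\|F\|,\|G\|=O(\nu^{3/8})$, while $\ip F{h_a}$ and $\ip G{h_b}$ are $O(\nu^{1/6})$. Hence $s^*=O(\nu^{1/6})$, $s(b)=s(a)+O(\nu^{1/24})$ and $\|v^\perp(b)\|=O(\nu^{-1/6})$. Therefore
$$
\ip{v(b)}G=\ip F{h_a}\ip G{h_b}+O(\nu^{5/24}).
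$$
Replacing $h_a,h_b$ by $e_a,e_b$ changes this by $o(\nu^{1/3})$. \hfill\qed

\medskip
Let $B$ be a standard Brownian motion and let
$$
\psi(z)=\PP\big(z+\sqrt2B_t+t^2>0\ \text{ for all }t\geq0\big).
$$
This is a continuous distribution function, see Groeneboom \cite{G89}, whose change of measure we now use.

\begin{lemma}\label{airy}
We have $\int_0^\infty\psi(z)\Ai(z-\alpha)\,dz=1$.
\end{lemma}

\prf
Define $\psi_T$ in the same way with $0\leq t\leq T$, and put $\xi_t=z+\sqrt2B_t$. The Cameron-Martin formula gives
$$
\psi_T(z)=e^{-T^3/3}\,\EE\Big[\exp\Big\{T\xi_T-\int_0^T\xi_t\,dt\Big\};\ \min_{[0,T]}\xi>0\Big].
$$
The semigroup of $d^2/dz^2-z$, killed at $0$, has a symmetric kernel and multiplies $\Ai(z-\alpha)$ by $e^{-\alpha T}$. Thus
$$
\int_0^\infty\psi_T(z)\Ai(z-\alpha)\,dz=e^{-T^3/3}\int_{-\alpha}^\infty e^{Tz}\Ai(z)\,dz .
$$
The right side tends to $1$, because $\Ai$ is bounded and $\int_\RR e^{Tz}\Ai(z)dz=e^{T^3/3}$. \hfill\qed

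\medskip
We now evaluate (\ref{com}) for $E=\{\min N\geq np\}$. Put $Y(\theta)=N(\theta)+1-\lceil np\rceil$, so that $E=\{\min Y\geq1\}$. The weight in (\ref{com}) is $e^{\tau\varrho_n}\exp\{-\int_a^b\beta Y\}$, and it is at most $1$ when $Y\geq1$ on $[a,b]$. By the Dvoretzky-Kiefer-Wolfowitz inequality,
$$
\PP_Q\Big(\sup_\theta|N(\theta)-nQ(H_\theta)|>n^{3/4}/2\Big)\leq Ce^{-c\sqrt n}.
$$
At an additive cost $O(e^{-c\sqrt n})$ in $e^{-r_n}$, we may therefore drop the constraint on $(a+\pi,b+\pi)$ and impose $Y(a),Y(b)\leq n^{3/4}$.

Regard the sample as a Poisson process of intensity $nq$ conditioned to have $n$ points. The conditioning event has probability $(2\pi n)^{-1/2}[1+o(1)]$. Put $w=\int_a^bq$. Let $U_-,U_+$ be the numbers of points in the inner arcs $[a,b]$ and $[a+\pi,b+\pi]$; each has mean $nw$. Let $I_1,I_2$ be the numbers of points in the outer arcs $(b,a+\pi)$ and $(b+\pi,a+2\pi)$. Their means are $nw_1$ and $nw_2$, where $w_1=p-w$ and $w_2=1-p-w$.

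The increments of $Y$ on $[a,b]$ depend only on the inner arcs, and they form the walk of Lemma \ref{adiab} with $\nu=n$. The variables
$$
M_a=\max_{b-\pi\leq\theta\leq a}\big(N(a)-N(\theta)\big),\qquad
M_b=\max_{b\leq\theta\leq a+\pi}\big(N(b)-N(\theta)\big)
$$
depend only on the outer arcs. Given the inner points and a prescribed value of $Y(a)$, the remaining requirements are $M_a<Y(a)$, $M_b<Y(b)$ and
\begin{equation}\label{counts}
\begin{split}
I_1&=\lceil np\rceil-1+Y(a)-U_-,\\
I_2&=n-\lceil np\rceil+1-Y(a)-U_+ .
\end{split}
\end{equation}

\emph{The outer arcs.} Let $\phi_v$ be the $N(0,v)$ density. We claim that, uniformly in the integers $i_1,i_2,y,y'$,
\begin{multline}\label{outer}
n\,\PP(I_1=i_1,\ I_2=i_2,\ M_a<y,\ M_b<y')\\
=\psi(\varepsilon_ay)\,\psi(\varepsilon_by')\prod_{j=1}^2\phi_{w_j}\Big(\frac{i_j-nw_j}{\sqrt n}\Big)+o(1).
\end{multline}
Indeed, $N(b+s)-N(b)$ has independent increments, mean at least $cns^2$ and variance at most $Cns$. Apply Bernstein's maximal inequality on dyadic intervals. For $s_0\geq n^{-1/3}$, the probability that this process is nonpositive somewhere in $[s_0,a+\pi-b]$ is at most $C\exp\{-cns_0^3\}$. The same holds at $a$.

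So, with an error $o(1/n)$ in probability, we may compute $M_a$ and $M_b$ from the outer points within $n^{-1/4}$ of the four endpoints. These two truncated maxima are independent. With $s=t/(nq(b)\varepsilon_b^2)$, Donsker's theorem and (\ref{parab}) show that $\varepsilon_b(N(b+s)-N(b))$ converges to $\sqrt2B_t+t^2$. Together with the preceding tail bound, this shows that the distribution function of $\varepsilon_bM_b$ converges uniformly to $\psi$, and likewise at $a$. The counts in the four short arcs differ from their means by $o(\sqrt n)$ in probability. Conditioning on these arcs and applying the Poisson local limit theorem to the rest of the outer arcs proves (\ref{outer}).

\emph{The inner arcs.} Define a finite measure $m_n$ as follows. Give $Y(a)$ the counting measure and the inner points their Poisson law. Multiply by $\exp\{-\int_a^b\beta Y\}$, and restrict to $\min_{[a,b]}Y\geq1$ and $Y(a),Y(b)\leq n^{3/4}$. Finally, divide by
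$$
\Theta_n=e^{-\alpha\kappa n^{1/3}}(\varepsilon_a\varepsilon_b)^{-1/2}\Ai'(-\alpha)^{-2}.
$$
Let $\zeta=(U_++U_--2nw)/(2\sqrt n)$ and $s\in\RR$. Multiplying the Poisson law by $e^{s\zeta}$ replaces $n$ by $\nu=ne^{s/(2\sqrt n)}$, up to a constant factor which tends to $e^{ws^2/4}$. Since $\nu^{1/3}-n^{1/3}\to0$, Lemma \ref{adiab} gives, for continuous $F,G$ with values in $[0,1]$,
\begin{multline*}
\int F(\varepsilon_aY(a))\,G(\varepsilon_bY(b))\,e^{s\zeta}\,dm_n\\
\longrightarrow e^{ws^2/4}\int_0^\infty F(z)\Ai(z-\alpha)\,dz\int_0^\infty G(z)\Ai(z-\alpha)\,dz .
\end{multline*}
Hence the image of $m_n$ under $(\varepsilon_aY(a),\varepsilon_bY(b),\zeta)$ converges weakly to the product of two copies of $\Ai(z-\alpha)dz$ on $(0,\infty)$ and the law $N(0,w/2)$.

As $U_+-U_-=Y(b)-Y(a)$, the values in (\ref{counts}) satisfy $(I_j-nw_j)/\sqrt n=-\zeta+o(1)$ in $m_n$-measure. Integrating (\ref{outer}) against $m_n$ and using Lemma \ref{airy} twice, we obtain
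$$
e^{-r_n}=\frac{\sqrt{2\pi n}}n\,e^{\tau\varrho_n}\Theta_n
\Big[\int_\RR\phi_{w_1}\phi_{w_2}\phi_{w/2}+o(1)\Big]+O(e^{-c\sqrt n}).
$$
The integral equals $1/(2\pi\sigma)$, because $w_1w_2+(w_1+w_2)w/2=p(1-p)-w/2$. Substituting the values of $\varepsilon_a$ and $\varepsilon_b$ completes the proof. \hfill\qed

\subsection{Proof of Theorem \ref{th2}}

We use the following known results.

\begin{lemma}\label{tools}
\begin{enumerate}
\item[(a)] (Grigor'yan, Netrusov and Yau \cite{GNY04}.) For an annulus $A=\{z:r\leq|z-z_0|<R\}$, put $2A=\{z:r/2\leq|z-z_0|<2R\}$. Given a finite nonatomic measure $\mu$ on $\RR^m$ and an integer $K\geq1$, there are annuli $A_1,\dots,A_K$ such that the $2A_j$ are disjoint and $\mu(A_j)\geq c(m)\mu(\RR^m)/K$.

\item[(b)] (Talagrand's inequality, in the form of Klein and Rio \cite{KR05}.) Let $\Xi=\sup_f\sum_if(V_i)$, where $f$ ranges over a countable class of centered functions bounded by $1$. With $v=2\EE\Xi+\sup_f\Var\sum_if(V_i)$,
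$$\PP(|\Xi-\EE\Xi|\geq t)\leq2\exp\{-t^2/(2v+3t)\},\qquad t>0.$$

\item[(c)] (Haussler \cite{H95}; see \cite[Chapter 5]{M99}.) Suppose that a family of subsets of an $m$-point set induces at most $Aj^k$ subsets on any $j$ points, where $k\geq1$. Then its indicator vectors can be covered by $C(A,k)(m/s^2)^k$ Euclidean balls of radius $s$, for $0<s\leq\sqrt m$.

\item[(d)] (Talagrand \cite{T93}; see \cite[Chapter 7]{L96}.) Let $(G_t)$ be a centered Gaussian process on a finite set of diameter at most $R$ in its $L^2$ metric. If the covering numbers are at most $A(R/s)^k$ for $0<s\leq R$, where $k>0$, then for these $s$,
$$\PP\Big(\sup_{t,t'}|G_t-G_{t'}|\leq s\Big)\geq\exp\{-C(A,k)(R/s)^k\}.$$

\item[(e)] (Royen \cite{R14}; Maurey \cite{M91}.) For a standard normal vector $G$ and closed symmetric convex sets $\mathcal K_1,\mathcal K_2,\mathcal K$,
\begin{gather*}
\PP(G\in\mathcal K_1\cap\mathcal K_2)\geq\PP(G\in\mathcal K_1)\PP(G\in\mathcal K_2),\\
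\EE\dist(G,\mathcal K)^2\leq-4\ln\PP(G\in\mathcal K).
\end{gather*}
\end{enumerate}
\end{lemma}

Let $\lambda$ be a multiplier, and let $B(u,r)$ denote a Euclidean ball. We first show that $\lambda$ cannot concentrate on few directions.

\begin{lemma}\label{frost}
For all $u\in\Sp$ and $r>0$, we have $\lambda(B(u,r))\leq Cr$.
\end{lemma}

\prf
It suffices to consider $u\in\operatorname{supp}\lambda$ and small $r$. For $v\in H_u$, let $v^*=v-2\ip uvu$. Let $k(v)$ be the proportion of directions $u'$ at angle $r$ from $u$ such that $v\notin H_{u'}$. Then $k(v)=0$ if $\ip uv>r$, and $k(v)\geq c$ if $\ip uv\leq r/2$. Averaging the inequality $Q(H_{u'})\geq Q(H_u)$ over these directions gives
\begin{equation}\label{refl}
\int_{H_u}k(v)\big(q(v)-q(v^*)\big)\,dv\leq0 .
\end{equation}
Write $\varphi(v)-\varphi(v^*)=\varphi_+(v)-\varphi_-(v)$, where $\varphi_+(v)=\lambda(H_v\setminus H_{v^*})$ and $\varphi_-(v)=\lambda(H_{v^*}\setminus H_v)$. By (A) and the inequality $e^t-1\geq t$,
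$$
q(v)-q(v^*)\geq c\varphi_+(v)-C\varphi_-(v)-Cr\qquad\text{if }0\leq\ip uv\leq r .
$$
When $r/4\leq\ip uv\leq r/2$, we have $\varphi_+(v)\geq\lambda(B(u,r/8))$.

A direction $u'$ contributes to $\varphi_-(v)$ only if $\ip u{u'}<0$ and $|\ip{u'}v|\leq2r$. Since $p<1/2$, the compact sets $\operatorname{supp}\lambda$ and $-\operatorname{supp}\lambda$ are disjoint. Such a $u'$ in the support is therefore at distance at least $c$ from both $u$ and $-u$. So the set $\{v:|\ip uv|\leq r,\ |\ip{u'}v|\leq2r\}$ has measure at most $Cr^2$, and Fubini's theorem gives $\int k\varphi_-\leq Cr^2$. Now (\ref{refl}) yields $cr\lambda(B(u,r/8))\leq Cr^2$. \hfill\qed

\medskip
The following coordinates will be used here and in the next subsection. Fix $e\in\Sp$ and identify $e^\perp$ with $\RR^{d-1}$. Write a direction $u$ with $\ip ue>0$ as a positive multiple of $e+z$, with $z\in e^\perp$. Write $v\neq\pm e$ as a positive multiple of $te+\omega$, where $t\in\RR$ and $\omega$ is a unit vector of $e^\perp$. Then
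\begin{equation}\label{chart}
v\in H_u\quad\Longleftrightarrow\quad t+\ip z\omega\geq0 .
\end{equation}

\begin{lemma}\label{lower}
Let $k>0$. Suppose that a nonzero measure $\lambda'\leq\lambda$ satisfies $\lambda'(B(u,r))\leq Cr^k$ for all $u$ and $r$. Then $r_n\geq cn^{k/(2k+1)}$ for large $n$.
\end{lemma}

\prf
After restricting $\lambda'$ and choosing $e$, we may regard $\lambda'$ as a measure on $\{|z|\leq1\}$. Let $\|\cdot\|_s$ be the norm of the Sobolev space $H^s(\RR^{d-1})$.

For a finite signed measure $\mu$ on this ball, put $f(t,\omega)=\mu\{z:t+\ip z\omega\geq0\}$. This function vanishes for $t<-1$ and is constant for $t>1$. Under $Q$, the density of $(t,\omega)$ is bounded below for $|t|\leq2$. Hence $\int\!\int_{-2}^2f^2\,dt\,d\omega\leq C\Var_Qf$. Integration by parts gives
$$
\widehat\mu(s\omega)=e^{2is}f(2,\omega)-is\int_{-2}^2e^{ist}f(t,\omega)\,dt .
$$
By Plancherel's theorem, $\int|\widehat\mu(s\omega)|^2(1+s^2)^{-1}ds\leq C\int_{-2}^2f^2dt$. Integrating over $\omega$ and using polar coordinates, we get
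\begin{equation}\label{sob}
\|\mu\|_{-d/2}^2\leq C\Var_Qf .
\end{equation}

Let $K=\lfloor n^{k/(2k+1)}\rfloor$. Lemma \ref{tools}(a) provides $K$ annuli of $\lambda'$-mass at least $2w$, where $w=c/K$. Remove from each the concentric open ball of radius $r=c'K^{-1/k}$, with $c'$ so small that this ball has mass at most $w$. Call the resulting annuli $A_j$, and let $\lambda_j$ be the restriction of $\lambda'$ to $A_j$, scaled down to mass $w$. Put
$$
f_j(v)=\lambda_j(H_v)-pw,\qquad W_j=\sum_{i=1}^nf_j(V_i)=\int(N-np)\,d\lambda_j .
$$
Each $f_j$ is centered under $Q$ and bounded by $w$.

Take a smooth function equal to $1$ on $A_j$ and supported in $2A_j$, formed from two rescaled radial cutoffs. Multiply it by a fixed compactly supported cutoff equal to $1$ on the unit ball, and call the product $\chi_j$. The supports are disjoint and all radii are at least $r$. So, for $y\in\RR^K$, the function $\chi=\sum y_j\chi_j$ satisfies
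$$
\|\chi\|_m^2\leq Cr^{d-1-2m}|y|^2\qquad\text{for integers }m\in\Big[\frac{d-1}2,\frac{d+1}2\Big].
$$
Thus $\|\chi\|_{d/2}^2\leq C|y|^2/r$, directly if $d$ is even and by the Cauchy-Schwarz inequality if $d$ is odd. For $\mu=\sum y_j\lambda_j$ we have $\int\chi\,d\mu=w|y|^2$. Duality and (\ref{sob}) now give
\begin{equation}\label{cov}
\Var_Q\sum_jy_jW_j\geq c\,nw^2r\,|y|^2\geq c|y|^2 .
\end{equation}

Let $J\subset\{1,\dots,K\}$ with $|J|\geq K/2$, and let $\Sigma_J$ be the covariance matrix of $W_J=(W_j)_{j\in J}$. Consider
$$
\Xi=\sup\big\{\ip y{W_J}:\ \ip y{\Sigma_Jy}\leq K\big\}=\sqrt K\,\big|\Sigma_J^{-1/2}W_J\big| .
$$
By (\ref{cov}), $\Xi\leq C\sqrt K|W_J|$, and every admissible $y$ satisfies $|\sum y_jf_j|\leq w\sqrt K|y|\leq C$. Also $\EE_Q\Xi^2=K|J|\in[K^2/2,K^2]$. Lemma \ref{tools}(b) gives $\Var_Q\Xi\leq CK$, so $\EE_Q\Xi\geq K/2$ for large $n$. A second application gives $\PP_Q(\Xi\leq K/4)\leq e^{-c_1K}$. Therefore, uniformly in $J$,
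$$
\PP_Q\big(|W_J|\leq c_2\sqrt K\big)\leq e^{-c_1K}.
$$

Choose $\eta\in(0,1/2)$ such that $\binom K{\lfloor\eta K\rfloor}\leq e^{c_1K/2}$. Suppose that $\sum|W_j|\leq c_2\sqrt\eta K$, and delete the $\lfloor\eta K\rfloor$ largest terms. Every remaining term is at most $c_2/\sqrt\eta$, so the remaining set $J$ satisfies $|W_J|\leq c_2\sqrt K$. A union bound gives
$$
\PP_Q\Big(\sum|W_j|\leq c_2\sqrt\eta K\Big)\leq e^{-c_1K/2}.
$$
On $\{\min N\geq np\}$ we have $\int(N-np)\,d\lambda\geq\sum|W_j|$. By (\ref{com}), it follows that $e^{-r_n}\leq e^{-c_1K/2}+e^{-c_2\sqrt\eta K}$. \hfill\qed

\begin{lemma}\label{upper}
The bound $r_n\leq Cn^{k/(2k+1)}$ holds for large $n$ with $k=d-1$. If $d\geq4$, it also holds with $k=d-2$, provided that
\begin{equation}\label{growth}
Q(H_u)\geq p+c\dist(u,\Gamma)^2,\qquad u\in\Sp,
\end{equation}
for some $(d-2)$-dimensional sphere $\Gamma\subset\Sp$.
\end{lemma}

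\prf
In the first case take $\Gamma=\Sp$. In both cases $\lambda$ is carried by $\Gamma$. Put $h=n^{k/(2k+1)}$ and $W(f)=\sum_i(f(V_i)-Qf)$. Let $\bar u$ be a point of $\Gamma$ nearest to $u$, and let $\delta_u=|u-\bar u|$. Define
$$
\mathcal F_1=\{\mathbf 1_{H_u}:u\in\Gamma\}\cup\{0,1\},\qquad
\mathcal F_2=\Big\{\frac{h\,(\mathbf 1_{H_u}-\mathbf 1_{H_{\bar u}})}{h+n\delta_u^2/\ln n}:u\in\Sp\Big\}.
$$
In the first case $\mathcal F_2=\{0\}$, and all terms arising from it are to be omitted. We shall prove that, uniformly over finite $\mathcal F\subset\mathcal F_1\cup\mathcal F_2$,
\begin{equation}\label{ball}
\PP_Q\Big(\max_{f\in\mathcal F}|W(f)|\leq Ch\Big)\geq e^{-Ch}.
\end{equation}
Let $\mathcal G$ be the symmetric convex hull of $\{(f-Qf)/4:f\in\mathcal F\}$. Its elements are centered under $Q$, are bounded by $1/2$, and lie in the symmetric convex hull of $\mathcal F_1\cup\mathcal F_2$.

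\emph{Step 1.} Let $V_1,\dots,V_m$, with $m\leq n$, be sampled from a law $Q'\leq2Q$, and put $M(f)=\sum_{i\leq m}(f(V_i)-Q'f)$. We claim that
\begin{equation}\label{offset}
\EE\max_{f\in\mathcal G}\Big\{M(f)-\frac m{16}Q'f^2\Big\}\leq Cm^{k/(2k+1)}+C(nh)^{1/4}\ln n ,
\end{equation}
where the last term arises from $\mathcal F_2$.

We symmetrize while keeping the quadratic term, as in Liang, Rakhlin and Sridharan \cite{LRS15}. Introduce an independent copy $(V_i')$ and put $\tilde f=f+f^2/32$. Then
$$
f(V_i)-f(V_i')-\frac{f(V_i')^2}{16}=\tilde f(V_i)-\tilde f(V_i')-\frac{f(V_i)^2+f(V_i')^2}{32}.
$$
Exchanging $V_i$ and $V_i'$ according to random signs $\epsilon_i$ bounds the left side of (\ref{offset}) by $2\EE\max_f\sum_i\{\epsilon_i\tilde f(V_i)-f(V_i)^2/32\}$. The contraction principle is valid with an additive term not depending on the signs \cite{MZ03}, so we may replace $\tilde f$ by $2f$. Jensen's inequality then replaces the signs by normal variables. We obtain the bound
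\begin{equation}\label{gauss}
C\,\EE\max_{f\in\mathcal G}\big\{\ip Gf-c|f|^2\big\},
\end{equation}
where $G$ is standard normal in $\RR^m$ and $f$ is identified with $(f(V_i))_{i\leq m}$.

Condition on the sample and put
$$
s_1=m^{k/(2k+1)},\qquad s_2=2\EE_G\sup_{\mathcal F_2}|\ip Gf|,\qquad
\mathcal K_j=\Big\{y:\sup_{\mathcal F_j}|\ip yf|\leq s_j\Big\}.
$$
Any $j$ hyperplanes produce $O(j^k)$ sign patterns on the $k$-dimensional sphere $\Gamma$. Parts (c) and (d) of Lemma \ref{tools} therefore give
$$\PP(G\in\mathcal K_1)\geq\exp\{-C(m/s_1^2)^k\}=e^{-Cs_1}.$$
Markov's inequality gives $\PP(G\in\mathcal K_2)\geq1/2$. For $f\in\mathcal G$,
$$
\ip Gf-c|f|^2\leq s_1+s_2+C\dist(G,\mathcal K_1\cap\mathcal K_2)^2 .
$$
By Lemma \ref{tools}(e), the quantity (\ref{gauss}) is at most $C(s_1+\EE s_2)$.

The vectors of $\mathcal F_2$ are multiples of at most $Cn^{2d}$ vectors, so $s_2\leq C\sqrt{\ln n}\,\sup_{\mathcal F_2}|f|$. The sets $H_u\triangle H_{\bar u}$ form a Vapnik-Chervonenkis class, and $Q'(H_u\triangle H_{\bar u})\leq C\delta_u$. Hence
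$$
\EE\sup_{\mathcal F_2}|f|^2\leq C\sup_{\delta>0}\frac{n\delta h}{h+n\delta^2/\ln n}+C\sqrt n\leq C\sqrt{nh\ln n}.
$$
This proves (\ref{offset}).

\emph{Step 2.} We construct a law $\widetilde\PP$ for the sample, under which each block of observations compensates the fluctuation of the preceding block. Form blocks of sizes $n_1,\dots,n_J$, each taking half of the remaining indices, rounded up. Then $n_{j+1}\geq n_j/4$, $n_J=1$ and $J=O(\ln n)$.

Put $\xi_1=0$. Given the earlier blocks, draw block $j$ independently from $Q_j=(1-\xi_j)Q$. Let $M_j(f)$ be the sum of $f(V_i)-Q_jf$ over this block. For $j<J$, choose $\xi_{j+1}\in\mathcal G$ measurably so as to attain
$$
T_j=\max_{f\in\mathcal G}\Big\{M_j(f)-\frac{n_{j+1}}2Qf^2\Big\}.
$$
The first order condition at this maximum gives
\begin{equation}\label{foc}
0\leq\max_{f\in\mathcal G}\big\{M_j(f)-n_{j+1}Q(\xi_{j+1}f)\big\}\leq T_j-\frac{n_{j+1}}2Q\xi_{j+1}^2 .
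\end{equation}
We have $\frac12n_{j+1}Qf^2\geq\frac1{16}n_jQ_jf^2$. Also $(nh)^{1/4}(\ln n)^2=o(h)$ when $k\geq2$. Thus (\ref{offset}) implies $\sum_j\widetilde\EE T_j\leq Ch$.

For $f\in\mathcal G$ we have $W(f)=\sum_j\{M_j(f)-n_jQ(\xi_jf)\}$. So (\ref{foc}) gives $\max_{\mathcal G}W\leq1+\sum_jT_j$. By Markov's inequality, the event $E$ in (\ref{ball}) satisfies $\widetilde\PP(E)\geq1/2$ if its constant is large enough. By the chain rule and (\ref{foc}),
$$
\mathrm{KL}(\widetilde\PP\,|\,\PP_Q)\leq\sum_jn_j\widetilde\EE\,Q\xi_j^2\leq2\sum_j\widetilde\EE T_j\leq Ch .
$$
Now (\ref{ball}) follows from the entropy inequality
$$\widetilde\PP(E)\ln\big(1/\PP_Q(E)\big)\leq\mathrm{KL}(\widetilde\PP\,|\,\PP_Q)+\ln2 .$$

\emph{Step 3.} By continuity of measure, (\ref{ball}) extends to countable classes. Use a countable set of directions which is dense in $\Sp$ and in $\Gamma$, and which contains $\bar u$ together with $u$. On the resulting event, (\ref{growth}) gives for these directions
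$$
N(u)\geq np+cn\delta_u^2-Ch-Cn\delta_u^2/\ln n\geq np-Ch .
$$
This extends to all $u$, since $N$ attains its minimum on an open set. Almost surely, $N$ is continuous at $\lambda$-almost every $u$, so we also have $\int(N-np)\,d\lambda\leq Ch$. By (\ref{com}),
$$
\PP(\min N\geq np-Ch)\geq e^{-n\Lambda-Ch}.
$$

Apply this to the first $n-j$ observations, where $j=\lceil C'h\rceil$. Fix $p'\in(p,1/2)$. If the last $j$ observations were uniform, every $H_u$ would contain at least $jp'$ of them with probability tending to $1$. Since $g\geq c$, this event has probability at least $e^{-Cj}$ under $P$. For large $C'$, the two independent events together imply $\min N\geq np$. Hence $r_n\leq Ch$. \hfill\qed

\medskip
We can now prove Theorem \ref{th2}. Since $D(x)<p$, the multiplier is nonzero. Lemmas \ref{frost} and \ref{lower} with $k=1$ give the lower bound, and Lemma \ref{upper} gives the upper bound.

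For the last assertion, choose a smooth positive density $q$ such that $Q(H_e)=p$, $q(v)\leq q(-v)$ on $H_e$, and $q(v)=q(-v)$ for $|\ip ve|\leq1/2$. Every hemisphere contains a point of each antipodal pair, so
\begin{equation}\label{pairs}
Q(H_u)\geq\frac12\int_\Sp\min\{q(v),q(-v)\}\,dv=Q(H_e).
\end{equation}
Equality holds for $u$ in a cap around $e$. Take a nonzero $\lambda$ with a smooth density supported in this cap, and let $g$ be proportional to $qe^{-\varphi}$. The function $\varphi$ is nonconstant, and it is smooth because it is a spherical convolution. Thus $g$ is smooth and $\lambda$ is a multiplier. Lemma \ref{tilt} gives $D(x)<p$, and Lemma \ref{lower} applies with $k=d-1$. \hfill\qed

\subsection{Proof of Theorem \ref{th3}}

We use the coordinates (\ref{chart}). Under $P$, the coordinate $\omega$ is uniform and independent of $t$. The density of $t$ is
$$
g_0(t)=c\,\gamma\big(t/\sqrt{1+t^2}\big)(1+t^2)^{-d/2}.
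$$
Thus $g_0(-t)/g_0(t)=e^{2L(t)}$, and $L$ is odd and bounded with $L'>0$. If $\lambda$ is a rotation invariant measure in the variable $z$, then $\varphi(t)=\lambda\{z:z_1\leq t\}$. The law $Q$ then has the same product form, with $q_0=g_0e^\varphi/Z$ in place of $g_0$.

(i) Let $b>0$. Since $L''<0$, the function $L'(t)\mathbf 1(|t|<b)$ is a mixture of the uniform densities on $(-s,s)$, with the positive mixing measure
$$
-2sL''(s)\mathbf 1(0<s<b)\,ds+2bL'(b)\,\delta_b(ds).
$$
By Archimedes' theorem, the uniform law on $(-s,s)$ is a marginal of the uniform law on the sphere of radius $s$ in $\RR^3$. For $d=4$, let $\lambda$ be the corresponding mixture of spherical laws. For $d=3$, let $\lambda$ be its projection on $\RR^2$. In both cases $\lambda$ is carried by $\{|z|\leq b\}$, and it dominates a positive multiple of Lebesgue measure on some ball of $\RR^{d-1}$.

For $t\geq0$ we have $\varphi(\pm t)=L(b)\pm L(t\wedge b)$. Hence $q_0(-t)\geq q_0(t)$, with equality for $t\leq b$. Therefore (\ref{pairs}) holds, with equality for $|z|\leq b$, and $\lambda$ is a multiplier for $p=Q(H_e)$. This level is continuous in $b$. It tends to $P(H_e)=D(x)$ as $b\to0$, and to $1/2$ as $b\to\infty$. Lemmas \ref{lower} and \ref{upper} with $k=d-1$ give the result.

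(ii) Let $G$ be the distribution function of $\omega_1$. Its density is proportional to $(1-t^2)_+^{(d-4)/2}$. For $d\geq5$ this density is continuous, and it is strictly decreasing on $[0,1]$. Consequently
\begin{equation}\label{conc}
\frac d{dt}\,\frac{G(t)-1/2}t<0,\qquad t>0 .
\end{equation}
Let $\lambda$ be $\tau$ times the uniform law on $\{|z|=\tau s\}$, so that $\varphi(t)=\tau G(t/(\tau s))$. Write $F(r)$ for the value of $Q(H_u)$ at $|z|=r$. By (\ref{chart}),
\begin{equation}\label{Fprime}
F'(r)=\EE\big[\omega_1^+\big(q_0(-r\omega_1)-q_0(r\omega_1)\big)\big].
\end{equation}
The same formula with $g_0$, together with $P(H_{-u})=1-P(H_u)$, shows that $P(H_u)$ increases strictly with the angle between $u$ and $e$.

Put $\Psi_{\tau,s}(y)=ZF'(\tau y)/\tau$. As $\tau\to0$, this function converges, together with its derivative in $y$, to
$$
\Psi_{0,s}(y)=2g_0(0)\,\EE\Big[\omega_1^+\Big(L'(0)\,y\omega_1-G(y\omega_1/s)+\frac12\Big)\Big].
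$$
The convergence is locally uniform in $y\geq0$ and $s>0$. The function $s\mapsto\Psi_{0,s}(s)$ is affine and has a simple zero $s_0>0$. Both $\Psi_{\tau,s}(s)$ and its derivative in $s$ are continuous up to $\tau=0$. The implicit function theorem gives a continuous $s(\tau)$ with $s(0)=s_0$ and $F'(\tau s(\tau))=0$. From now on take $s=s(\tau)$.

By (\ref{conc}), $\Psi_{0,s_0}(y)/y$ has a positive derivative. So any primitive of $\Psi_{0,s_0}$ has a unique minimum on $[0,\infty)$, at $s_0$, and this minimum is nondegenerate. The convergence above implies, for fixed $M>s_0$ and small $\tau$,
$$
F(r)-F(\tau s)\geq c(r-\tau s)^2,\qquad 0\leq r\leq M\tau .
$$
For $0\leq t\leq1$ we have $q_0(-t)-q_0(t)\geq ct-C\tau$, with constants independent of $\tau$. If $M$ is large enough, (\ref{Fprime}) therefore gives $F'>0$ on $[M\tau,1]$. For directions at angle at least $\pi/4$ from $e$, we have $Q(H_u)\geq D(x)+c-C\tau$, whereas $F(\tau s)=D(x)+O(\tau)$.

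It follows that, for small $\tau$, the measure $\lambda$ is a multiplier for $p(\tau)=F(\tau s(\tau))$. Moreover, (\ref{growth}) holds with $\Gamma=\operatorname{supp}\lambda$. The function $p(\tau)$ is continuous, tends to $D(x)$ as $\tau\to0$, and exceeds $D(x)$ by Lemma \ref{tilt}. Its range thus contains an interval $(D(x),p_0)$. Lemmas \ref{lower} and \ref{upper} with $k=d-2$ complete the proof. \hfill\qed

\subsection{Proof of Corollary \ref{cor}}

By affine invariance, assume that $X$ is standard normal and $x=\Delta e$. Then
$$
\gamma(s)=cA(-\Delta s),\qquad A(z)=\int_0^\infty r^{d-1}e^{zr-r^2/2}\,dr,
$$
so $\gamma'<0$. This settles the case $d\geq5$. Put $B(z)=\frac12\ln(A(z)/A(-z))$, which has a positive derivative. For $d=2$, measuring angles from $e$, we have $\ell(\theta)=2B(\Delta\cos\theta)$. Hence (B1) holds on $(-\pi,0)$.

It remains to show that $L''<0$ on $(0,\infty)$ when $\Delta^2\leq3d$. Let $R$ have density $r^{d-1}e^{zr-r^2/2}/A(z)$, with mean $m(z)$ and variance $v(z)=m'(z)$. The Brascamp-Lieb variance inequality gives $v\leq1$. With $U=R^2-zR-d$, integration by parts gives $\EE[Uf(R)]=\EE[Rf'(R)]$ for polynomials $f$. Taking $f=1$, $R$ and $U$, we find
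$$
v=d+zm-m^2,\qquad \EE[UR]=m,\qquad \EE U^2=d+m^2+v .
$$
The first identity implies $m(z)\geq\frac12\big(z+\sqrt{z^2+4(d-1)}\big)$, so $m(z)m(-z)\geq d-1$. Since $\EE U=0$, the other two and the Cauchy-Schwarz inequality imply $v\geq m^2/(m^2+d+1)$.

If $y,y'>0$ and $yy'\geq\rho^2$ with $0<\rho<1$, then $\frac y{1+y}+\frac{y'}{1+y'}\geq\frac{2\rho}{1+\rho}$. Taking $\rho=(d-1)/(d+1)$ gives $v(z)+v(-z)\geq1-1/d$. Thus $m(z)-m(-z)\geq(1-1/d)z$ for $z\geq0$, and
$$
\frac{B''(z)}{B'(z)}=\frac{v(z)-v(-z)}{m(z)+m(-z)}=z-m(z)+m(-z)\leq\frac zd .
$$
Finally, $L(t)=B(\Delta s)$ with $s=t/\sqrt{1+t^2}$. For $t>0$ and $\Delta^2\leq3d$, we conclude that
$$
L''(t)\leq\Delta B'(\Delta s)\,s(1-s^2)^2\Big(\frac{\Delta^2(1-s^2)}d-3\Big)<0 .
$$
Theorem \ref{th3}(i) now applies. \hfill\qed

\end{document}
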